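# Conic programming for bounded disjunctive convex optimization with elementary functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many sets, each cut out of a polytope by functions that are convex near that polytope and are given there by nonsingular formulas in arithmetic operations, exponentials, logarithms and powers. We study which cones are needed to represent the convex hull of their union exactly. When the Hessians are positive definite, second-order and exponential cones suffice. Without any curvature assumption, semidefinite cones and copies of one three-dimensional cone from an explicit sequence suffice. No finite part of this sequence works for all such functions. In particular, the convex function $e^x-x^2/2-x^3/6$ has no representation on $[0,1]$ by semidefinite, exponential and power cones. We do not bound the size of the representations.

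## 1. Introduction

A disjunctive convex program minimizes a convex function over a union of convex sets $K^i=\{x:G^i(x)\le0\}$. Building on Balas [2], Ceria and Soares [6] described the convex hull of such a union through the perspectives $\lambda G^i(x/\lambda)$. They also identified the drawback: at $\lambda=0$ a perspective is usually not differentiable and may have no closed form.

A now standard remedy is to express each $K^i$ with a few fixed cones. Taking the perspective then amounts to multiplying the constant terms by $\lambda$, see [3]. This often works. Lubin et al. [13] found that all 333 convex instances of the library MINLPLIB2 can be written with second-order, exponential and power cones. Such reformulations are found case by case, using rules that preserve convexity at every step. But a formula can define a convex function without obeying these rules. Can a fixed list of cones express every convex function that has a formula?

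In this paper we answer the question for nonsingular formulas on bounded domains. An analytic germ is *elementary* if it is obtained from real polynomials and the exponential by composition and the implicit function theorem. A function is elementary if all its germs are. This covers all formulas in arithmetic operations, exponentials, logarithms and real powers, provided that denominators are nonzero and that logarithms and noninteger powers have positive arguments. Define

$$\varphi_k(s)\equiv\sum_{j\ge0}\frac{s^j}{(j+k)!},\qquad \mathcal K_k\equiv\operatorname{cl}\{(\lambda,s,t):\lambda>0,\ \lambda\varphi_k(s/\lambda)\le t\}.\tag{1}$$

Thus $\mathcal K_0$ is the exponential cone. For $k\ge1$ we have $\varphi_k(s)=\int_0^1(1-\tau)^{k-1}e^{\tau s}\,d\tau/(k-1)!$, so every $\mathcal K_k$ is convex. Let $f$ be convex and elementary near a polytope $X$. We prove the following about its epigraph over $X$.

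- If $\nabla^2f$ is positive definite on $X$, second-order cones and $\mathcal K_0$ represent it (Theorem 1).
- In all cases, semidefinite cones and $\mathcal K_k$ represent it for every large even $k$ (Theorem 3).
- No $k$ works for every $f$, even if all power cones and all convex semialgebraic cones are allowed (Theorem 4).

The closest earlier work concerns semialgebraic sets. Helton and Nie [10,11] obtained semidefinite representations under positive curvature or sum-of-squares hypotheses, and glued local representations by convex hulls of unions, as we do. Scheiderer showed that some convex semialgebraic sets have no semidefinite representation [16]. He also showed that compact ones with Nash-smooth, positively curved boundary are second-order cone representable [18]. The algebraic case of Theorem 1 is essentially that result. We use his idea of working in a tensor product of real closed fields [17,18], and the factorization principle of Gouveia, Parrilo and Thomas [9]. Our results allow both transcendental functions and vanishing curvature, and show that new cones become necessary only when the two occur together. The lower bound rests on an argument of Ax [1].

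Sect. 2 reduces representability to a property of kernels, and Sect. 3 treats positive curvature. Sect. 4 proves a decomposition that allows vanishing curvature, and Sect. 5 derives the general representation. Sect. 6 gives the lower bound. Sect. 7 returns to disjunctive programs. The appendix collects the tools from model theory and two auxiliary results.

Gradients are row vectors and $\|\cdot\|$ is the Euclidean norm. We denote by $\mathcal A$ the class of algebraic analytic (Nash) germs. These are the germs obtained from polynomials alone by composition and implicit functions [5, Theorem 8.1.4 and Sect. 8.4]. We denote by $\mathcal E$ the class obtained in the same way from the polynomials and the divided differences

$$e_r(x_0,\dots,x_r)\equiv\sum_{j=0}^r\frac{e^{x_j}}{\prod_{l\ne j}(x_j-x_l)},\qquad r\ge0,$$

which are entire functions. Every elementary germ belongs to $\mathcal E$.

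## 2. Higher-dimensional representations

Fix a family of convex cones that includes the second-order cones. A set is *representable* if it has the form

$$\{x:Mx+Nz+b\in C\text{ for some }z\},\tag{2}$$

where $C$ is a finite product of cones from the family. Its *homogenization* is the cone of pairs $(\lambda,x)$, $\lambda\ge0$, obtained by replacing $b$ with $\lambda b$. If (2) is nonempty, the section at $\lambda=0$ consists of recession directions. A function is *representable on $X$* if its epigraph over $X$ is representable.

A *kernel* is a finite sum $\sum_i a_i(x)b_i(y)$. The main example is the Bregman distance

$$D_f(x,y)\equiv f(x)-f(y)-\nabla f(y)(x-y).$$

We write $F\preceq G$ if $G-F=\beta(y)\alpha(x)$, where $\alpha$ takes values in a representable convex cone and $\beta$ in its dual. This relation is preserved by addition, by substitutions in $x$ and in $y$, and by multiplication by $a(x)b(y)$ with $a,b\ge0$.

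The square of a kernel with $r$ terms equals $\langle a(x)a(x)^T,b(y)b(y)^T\rangle$. It is therefore $\succeq0$ if the family contains the semidefinite cone of order $r$. For $r=2$ this cone is a second-order cone.

**Proposition 1.** *A differentiable convex function $f$ is representable on a polytope $X$ if and only if $D_f\succeq0$ on $X\times X$.*

*Proof.* If $f$ is representable, then $(1,x,f(x))$ lies in the homogenization of its epigraph, and the tangent inequality at $y$ lies in the dual cone.

Conversely, let $D_f=\beta(y)\alpha(x)$ with $\alpha(x)\in C$. Consider the pairs $(x,t)$, $x\in X$, for which some $\alpha\in C$ and $\tau\ge0$ satisfy

$$t-f(y)-\nabla f(y)(x-y)=\beta(y)\alpha+\tau\quad\text{for all }y\in X.$$

These equations are affine in $(x,t,\alpha,\tau)$, so finitely many of them suffice. Every point of the epigraph is feasible, and the choice $y=x$ gives $t\ge f(x)$. □

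**Proposition 2.** *Let $f$ be convex on a polytope $X$ that is a finite union of nonempty polytopes $X^j$. If $f$ is representable on every $X^j$, then it is representable on $X$.*

*Proof.* Let $C^j$ be the homogenized epigraphs. The epigraph over $X$ is the set of sums $\sum_j(x^j,t_j)$ with $(\lambda_j,x^j,t_j)\in C^j$ and $\sum_j\lambda_j=1$. □

Call a kernel *positive* if it is a sum of products of nonnegative functions. If $|a|\le s$ and $|b|\le t$, then $st\pm ab$ is positive, because $2(st+ab)=(s+a)(t+b)+(s-a)(t-b)$. The same identity gives the rule

$$\pm Z\preceq G,\quad \varepsilon\pm e\text{ positive}\quad\Longrightarrow\quad\pm eZ\preceq\varepsilon G.\tag{3}$$

With $\delta\equiv x-y$ and $\delta h\equiv h(x)-h(y)$, direct expansion gives

$$D_{G\circ h}=D_G(h(x),h(y))+\sum_i\partial_iG(h(y))\,D_{h_i},\tag{4}$$

$$\delta h=\nabla h(y)\delta+D_h,\tag{5}$$

$$\delta g\,\delta h=D_{gh}-g(y)D_h-h(y)D_g.\tag{6}$$

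## 3. Positive curvature

In this section kernels have continuous factors and are considered near a base point $(x^0,x^0)$. A kernel $Z$ is *dominated* if $\pm Z\preceq C\|\delta\|^2$ near the base point for some constant $C$. It is *negligible* if this holds for every $C>0$, on a neighborhood that may depend on $C$.

The products $\delta_i\delta_j$ are dominated. By (3), both properties survive multiplication by a kernel. A dominated kernel becomes negligible when multiplied by a kernel that vanishes at the base point.

**Definition 1.** *A germ $h$ at $x^0$ is controlled if $D_h$ is the sum of a real quadratic form in $\delta$ and a negligible kernel.*

The form is necessarily $\frac12\delta^T\nabla^2h(x^0)\delta$.

**Proposition 3.** *If $D_g$ and $D_h$ are dominated, then $\delta g\,\delta h-(\nabla g(x^0)\delta)(\nabla h(x^0)\delta)$ is negligible. Polynomials are controlled, and controlled germs are closed under composition and implicit functions.*

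*Proof.* By (5), the difference in the first statement is a combination of the $\delta_i\delta_j$, $D_g$ and $D_h$ whose coefficients vanish at the base point. For a polynomial $h$, Taylor's formula writes $D_h$ as a combination of the $\delta_i\delta_j$ with polynomial coefficients, so $h$ is controlled.

Suppose that $G$ is controlled and the $D_{h_i}$ are dominated. By the first statement, $\|\delta h\|^2$ is dominated and $D_G(h(x),h(y))$ is a real quadratic form in $\delta$ plus a negligible kernel. Closure under composition now follows from (4).

Finally, let $G(x,h(x))=0$, where $G$ is controlled and its last partial derivative is nonzero. By (4) and (3), $\pm D_h\preceq C(\|\delta\|^2+(\delta h)^2)$. Hence, near the base point,

$$(\delta h)^2=(\nabla h(y)\delta)^2+(\delta h+\nabla h(y)\delta)D_h\preceq C'\|\delta\|^2+\tfrac12(\delta h)^2.$$

It follows that $(\delta h)^2$, and then $D_h$, is dominated. A second use of (4) shows that $h$ is controlled. □

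**Proposition 4.** *Let $k$ be even and let the family contain $\mathcal K_k$. Then $D_{\varphi_k}$ is dominated at $0$. If $k=0$, the exponential is controlled at every point.*

*Proof.* Put $\varphi=\varphi_k$, $\psi(s)=\varphi(-s)$ and $T(s)=\sum_{j<k}s^j/j!$. Proposition 1 gives $D_\varphi,D_\psi\succeq0$. The identity $e^se^{-s}=1$ is the polynomial relation

$$\frac{T(s)T(-s)-1}{s^k}+T(-s)\varphi+T(s)\psi+s^k\varphi\psi=0.$$

Its partial derivatives in $\varphi$ and $\psi$ equal $1$ at $s=0$. By (4) and (5),

$$(1+n_1)D_\varphi+(1+n_2)D_\psi=b\,\delta^2,$$

where $n_1,n_2,b$ are kernels and $n_1,n_2$ vanish at the base point. Thus $0\preceq D_\varphi\preceq C\delta^2$.

Now let $k=0$, and apply (4) to $e^s=h^N$ with $h=e^{s/N}$. The first term equals $\frac{N-1}{2N}\delta^2$ plus a negligible kernel. The second term, $Nh(y)^{N-1}D_h$, lies between $0$ and $2C\delta^2/N$ near the base point. Since $N$ is arbitrary, the exponential is controlled at $0$. Translation gives all other points. □

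**Theorem 1.** *Let $f$ be elementary near a polytope $X$, with $\nabla^2f$ positive definite on $X$. Then $f$ is representable on $X$ by second-order and exponential cones. If its germs belong to $\mathcal A$, second-order cones suffice.*

*Proof.* By Propositions 3 and 4, $f$ is controlled at every point of $X$. For small $\varepsilon$, the form $\frac12\delta^T\nabla^2f(x^0)\delta-\varepsilon\|\delta\|^2$ is a sum of squares of two-term kernels. Hence $D_f\succeq0$ near $(x^0,x^0)$. Cover $X$ by finitely many small boxes and apply Propositions 1 and 2. □

The same proof applies, for any family of cones, to any function with controlled germs and positive definite Hessian.

## 4. Vanishing curvature

When the Hessian is singular, $D_f$ is no longer comparable to $\|\delta\|^2$. What remains is a triangle inequality.

**Proposition 5.** *Let $f$ be convex and analytic near $x^0$. There are an open ball $\Omega$ around $x^0$ and a constant $C$ such that*

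$$\bigl|D_f(z,x)^{1/2}-D_f(z,y)^{1/2}\bigr|\le C\,D_f(x,y)^{1/2},\qquad x,y,z\in\Omega.\tag{7}$$

*Proof.* We first use the classical argument of Bautin. Write $\psi(t)\equiv e^T\nabla^2f(y+te)e=\sum_jc_j(y,e)t^j$. Fix a unit vector $e^0$. In the ring of analytic germs at $(x^0,e^0)$, the ideal of all the $c_j$ is generated by some $c_0,\dots,c_N$. By Krull's intersection theorem, $(\psi-\sum_{j\le N}c_jt^j)/t^{N+1}$ is an analytic combination of these generators.

For small $r$, the function $\psi$ therefore differs on $[0,r]$ from its Taylor polynomial by at most $Cr\max_{j\le N}|c_j|r^j$. All norms on polynomials of degree at most $N$ are equivalent, and $\psi\ge0$. Hence $\max_{[0,r]}\psi\le C\int_0^1(1-s)\psi(rs)\,ds$. By compactness of the unit sphere, on a small ball $\Omega$ we have

$$(x-y)^T\nabla^2f(\xi)(x-y)\le C\,D_f(x,y),\qquad\xi\in[x,y].\tag{8}$$

The function $g=D_f(z,\cdot)$ has gradient $(\xi-z)^T\nabla^2f(\xi)$. The Cauchy–Schwarz inequality and (8) give $|\nabla g(\xi)(x-y)|\le C\,g(\xi)^{1/2}D_f(x,y)^{1/2}$ for $\xi\in[x,y]$. Integration gives (7). □

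Let $\mathcal G$ be $\mathcal A$ or $\mathcal E$. In this section *definable* refers to the real field expanded by the functions of class $\mathcal G$ restricted to compact boxes. For $\mathcal G=\mathcal A$ it means semialgebraic. A kernel is definable if its factors are.

**Theorem 2.** *Let $f$ be convex, continuously differentiable and definable on an open convex set $\Omega$, and assume (7). Let $X\subset\Omega$ be compact and definable. Let $F$ be a definable kernel on $X\times X$ with $cD_f\le F\le CD_f$, where $c>0$. Then*

$$F=\sum_iF_i^2+\sum_ja_j(x)b_j(y)\,D_{g_j}(p_j(x),q_j(y)).\tag{9}$$

*Here the sums are finite, the $F_i$ are kernels, $0\le a_j,b_j\le1$, and $p_j,q_j$ take values in a compact box on which $g_j$ is of class $\mathcal G$ with positive definite Hessian.*

The proof removes one dimension at a time, using the distance from a suitable center as a coordinate. We first translate the statement into algebra. Write $D=D_f$.

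A *model* is an elementary extension of our real structure. An element of a model is *bounded* if its absolute value is below some real number. For models $R,R'$ that extend a model $H$, put $A\equiv R\otimes_HR'$.

A *point* of $A$ is a pair of elementary $H$-embeddings of $R$ and $R'$ into a common model. We write $F\lesssim G$ if $F\le CG$ at all points for some real $C>0$, and $F\approx G$ if both $F\lesssim G$ and $G\lesssim F$. By compactness, a definable relation between tuples $a$ from $R$ and $b$ from $R'$ that holds at all points also holds on some rectangle $S\times T$ containing $(a,b)$, with $S,T$ definable over $H$.

Let $\mathcal B\subseteq A$ be the ring generated by the bounded elements of $R$ and $R'$. Let $\mathfrak n$ be its ideal generated by the infinitesimals. Then $\mathcal B=\mathbb R+\mathfrak n$. As in Sect. 2, for $e\in\mathfrak n$ and real $\varepsilon>0$, the elements $\varepsilon\pm e$ are sums of products of nonnegative bounded elements.

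**Proposition 6.** *An element of $A$ that vanishes at all points is zero. If $|F|\lesssim1$, then $F\in\mathcal B$.*

*Proof.* Write $F=\sum_{i=1}^ra_ib_i$ with $r$ minimal. Choose $S,T\subseteq H^r$ on which the hypothesis holds. By minimality both sets span $H^r$. This proves the first statement, and in the second it shows that $S$ has a bound in $H$.

Choose $a^1,\dots,a^r\in S$ whose determinant is, in absolute value, at least half the supremum. Cramer's rule gives $a=\sum_js_ja^j$ with $s_j\in R$ and $|s_j|\le2$. Then $F=\sum_js_j\langle a^j,b\rangle$, and all factors are bounded. □

For positive $\mu\in R'$, let $\mathcal C(\mu)$ consist of the sums of squares of $A$ and of terms $\mu\,ab\,D_g(p,q)$. In these terms $a\in R$ and $b\in R'$ lie in $[0,1]$, the germ $g\in\mathcal G$ has positive definite Hessian at $0$, and $p,q$ are infinitesimal tuples from $R,R'$ respectively. We prove the following by induction on $m$.

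**Claim.** *Let $x\in X(R)$ and $y\in X(R')$, where $x$ has dimension at most $m$ over $H$. If $F\in A$ and $F\approx D(x,y)\lesssim\mu$, with $0<\mu\in H$, then $F\in\mathcal C(\mu)$.*

The Claim implies Theorem 2. Take $H=\mathbb R$ and $\mu=1$. For each pair of types in $X$, the Claim and definable choice give a decomposition (9) on a definable rectangle. By compactness, finitely many rectangles cover $X\times X$. Refine them to a partition into rectangles, extend each decomposition by zero, and add.

The same argument shows that, for each $m$, *it suffices to prove the Claim when $H$ is a Hahn field, and we may enlarge $R$* (see the appendix). Indeed, write $F=\sum a_ib_i$. Choose $H$-definable sets $S\ni(x,a)$ and $T\ni(y,b)$ on which the hypotheses hold, with the $x$-projection of $S$ of dimension at most $m$. Over a Hahn field containing $H$, the special case gives a definable decomposition (9) on $S\times T$, with the second sum multiplied by $\mu$. The existence of its parameters is a first-order statement, so they can be chosen in $H$.

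By Proposition 6 we obtain an identity in $A$. If $p_j$ and $q_j$ have the same standard part, we translate $g_j$. Otherwise $D_{g_j}(p_j,q_j)$ is a positive real plus an element of $\mathfrak n$, so its term is a sum of squares. Thus $F\in\mathcal C(\mu)$.

From now on $H\subseteq R$ are Hahn fields, with valuation $v$ and value groups $\Gamma_H\subseteq\Gamma_R$.

**Proposition 7.** *There is $\theta\in\Omega(H)$ such that $u\equiv D(\theta,x)^{1/2}$ is zero or satisfies $v(u)\notin\Gamma_H$.*

*Proof.* Let $\theta$ be the part of the series $x$ supported on $\Gamma_H$. Then $h=x-\theta$ is infinitesimal, and $\Omega$ contains a closed ball of real radius $r>0$ around $\theta$. By (7), $D(x,\theta)\approx u^2$. Suppose that $u^2\approx\kappa$ with $0<\kappa\in H$, and consider the symmetric convex body

$$U=\{d:\|d\|\le r,\ D(\theta\pm d,\theta)\le\kappa\}.$$

By John's theorem, transferred to $H$, there is a matrix $M$ over $H$ with $\{\|Md\|_\infty\le1\}\subseteq U\subseteq\{\|Md\|_\infty\le n\}$. The series $\rho=\|Mh\|_\infty$ has no term with exponent in $\Gamma_H$, so it is infinitesimal or infinite.

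Put $\psi(s)=D(\theta+sh,\theta)$, so that $\psi(1)\approx\kappa$. If $\rho$ is infinitesimal, convexity gives $\psi(1)\le\rho\kappa$, a contradiction. Otherwise $\epsilon=2n/\rho$ is infinitesimal and $\epsilon h\notin U$. However, $\psi(\epsilon)\le\epsilon\psi(1)$, and convexity and (7) give

$$\psi(-\epsilon)/\epsilon\le D(\theta+h,\theta-\epsilon h)\lesssim\psi(1)+\psi(-\epsilon).$$

Thus $\psi(\pm\epsilon)<\kappa$, again a contradiction. □

Put $w\equiv D(\theta,y)^{1/2}\in R'$. By (7),

$$(u-w)^2\lesssim F\lesssim u^2+w^2.\tag{10}$$

Suppose first that $u=0$, or that $u$ and $w$ lie in different cuts over $H$. In the latter case one of them is infinitesimal relative to the other at every point, because $v(u)\notin\Gamma_H$. In both cases $F\approx u^2$ or $F\approx w^2$. By Proposition 6, $F$ is zero, or is $u^2$ or $w^2$ times a positive real plus an element of $\mathfrak n$. It is then a sum of squares. This covers the case $m=0$.

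We may therefore assume that $u\ne0$ and that $w$ lies in the cut of $u$. After re-embedding $R$ over $H$, we may also assume that $u$ is a monomial $t^{v(u)}$. Let $L\subseteq R$ be the definable closure of $H\cup\{u\}$, and let $\iota:L\to R'$ be the elementary embedding over $H$ with $\iota(u)=w$. Denote by

$$\pi:A\to\bar A\equiv R\otimes_LR'$$

the natural map. The dimension of $x$ over $L$ is at most $m-1$.

Choose a $\mathbb Q$-linear map $\ell:\Gamma_R\to\mathbb Q$ that vanishes on $\Gamma_H$ and has $\ell(v(u))=1$. The formula $\partial\sum c_\gamma t^\gamma=\sum\ell(\gamma)c_\gamma t^\gamma$ defines a derivation of $R$ over $H$. It satisfies $\partial u=u$ and $|\partial a|\lesssim|a|$. We let it act on the first factor of $A$, and then $\partial\mathcal B\subseteq\mathfrak n$.

Let $\mathcal P_d$ be the real span of the products $u^\alpha w^{d-\alpha}$ with $\alpha\in\mathbb Q\cap[0,d]$. A homogeneous real combination of rational powers of $u,w$ that is nonnegative for positive real arguments is a sum of squares in $A$. Indeed, up to a positive monomial, it is a nonnegative even polynomial in some root of $u/w$.

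**Proposition 8.** *If $|F|\lesssim u^2+w^2$, then $F\in\mathcal P_2+\mathfrak n\mathcal P_2$.*

*Proof.* Write $F=\sum_{i=1}^ra_ib_i$ with the $v(a_i)$ distinct modulo $\Gamma_H$. Such a basis exists by Gaussian elimination, since restricting a series to a coset of $\Gamma_H$ is $H$-linear. Choose a $\mathbb Q$-linear map $\ell':\Gamma_R\to\mathbb Q$ that vanishes on $\Gamma_H$ and separates the $v(a_i)$.

The automorphism $t^\gamma\mapsto2^{j\ell'(\gamma)}t^\gamma$ multiplies $u$ by a real number. It multiplies $a_i$ by $2^{j\ell'(v(a_i))}$ plus an infinitesimal. Apply the hypothesis after these automorphisms, for $j=0,\dots,r-1$, and invert the resulting perturbed Vandermonde matrix. We obtain $|a_ib_i|\lesssim u^2+w^2$ for every $i$.

It remains to show that a nonzero product $ab$ with this bound lies in $\mathcal B\mathcal P_2$. Choose $S\ni(a,u)$ and $T\ni(b,w)$ on which the bound holds. Put $\psi(s)=\sup\{|a'|:(a',s)\in S\}$. By Proposition 12 in the appendix, $|a|\le\psi(u)\approx\kappa u^\alpha$ with $\kappa\in H$ and $\alpha\in\mathbb Q$.

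The estimate $\psi(s)\approx\kappa s^\alpha$ holds on an interval $(s_0,s_1)$ with ends in $H_{\ge0}\cup\{\infty\}$ that contains $u$, and hence $w$. On this interval, $|b|\kappa s^\alpha\lesssim s^2+w^2$. There are three cases.

- If $0\le\alpha\le2$, take $s=w$ to get $|b|\kappa\lesssim w^{2-\alpha}$.
- If $\alpha>2$, then $s_1<\infty$. Letting $s\to s_1$ gives $|b|\kappa s_1^{\alpha-2}\lesssim1$, while $|a|\lesssim\kappa s_1^{\alpha-2}u^2$.
- If $\alpha<0$, then $s_0>0$. Letting $s\to s_0$ gives $|b|\kappa s_0^\alpha\lesssim w^2$, while $|a|\lesssim\kappa s_0^\alpha$.

In each case $ab\in\mathcal B\mathcal P_2$. □

For the rest of this section, $Z\preceq G$ means $G-Z\in\mathcal C(w^2)$. Rule (3) remains valid. Call $Z$ *flat* if $\pi Z=\pi\partial Z=0$. Call it *small* if it is flat and $\pm Z\preceq\varepsilon(u-w)^2$ for every real $\varepsilon>0$. The small elements form a $\mathcal B$-module.

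**Proposition 9.** *Every flat element of $\mathfrak n\mathcal P_2$ is small.*

*Proof.* For bounded $a\in L$, put $\delta a=a-\iota(a)$. We first show that

$$w^2(\delta a)^2\quad\text{and}\quad w^2\delta a-\iota(\partial a)\,w(u-w)\quad\text{are small.}\tag{11}$$

Both are flat. For an infinitesimal $a=\kappa u^\gamma$, with $\kappa\in H$ and $\gamma\in\mathbb Q$, use the real inequalities

$$(s^\gamma-1)^2\le C(s^{2\gamma}+1)(s-1)^2,\qquad|s^\gamma-1-\gamma(s-1)|\le C(s^\gamma+1)(s-1)^2,$$

valid for $s>0$. After homogenization, they bound the two elements in (11) by $C(a^2+\iota(a)^2)(u-w)^2$ and $C(|a|+|\iota(a)|)(u-w)^2$. This proves (11) for such $a$.

By Proposition 12, a general $a$ equals $g(p)$, where $g\in\mathcal G$ and $p$ is a tuple of these infinitesimals. Put $q=\iota(p)$. The germs $C\|\cdot\|^2\pm g$ have positive definite Hessians for large $C$. Hence $\pm w^2D_g(p,q)\preceq Cw^2\|p-q\|^2$, and $w^2D_g(p,q)$ is small. The same holds for $g^2$. Now (6) and (5) give (11).

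Next, the kernel of $\pi$ on $\mathcal B$ is generated by the elements $\delta a$. To see this, let $O,O',O_L$ be the rings of bounded elements of $R,R',L$. Torsion-free modules over the valuation ring $O_L$ are flat modules, so $O\otimes_{O_L}O'$ embeds in $\bar A$. This tensor product is the quotient of $O\otimes_{\mathbb R}O'$ by the $\delta a$.

Let $Z\in\mathfrak n\mathcal P_2$ be flat. Every member of $\mathcal P_2$ is a real combination of $w^2$, $w(u-w)$ and a flat form that lies between $\pm C(u-w)^2$. Modulo small elements, therefore,

$$Z=n_0w^2+n_1w(u-w),\qquad n_0,n_1\in\mathfrak n.$$

Since $\pi Z=0$, we have $\pi n_0=0$. By (11) we can then write $Z=b\,w(u-w)$ modulo small elements, with $b\in\mathcal B$. Since $\pi\partial Z=0$, we have $\pi b=0$. Finally, each $w(u-w)\delta a$ is small, by (11) and

$$\pm2w(u-w)\delta a\preceq\varepsilon(u-w)^2+\varepsilon^{-1}w^2(\delta a)^2.\qquad\square$$

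*Proof of the Claim.* For every real $s>0$, the elements $u$ and $sw$ lie in the same cut, so there are points with $u=sw$. By (10), $w^2\lesssim\mu$. It thus suffices to prove $F\succeq0$.

By Proposition 8, $F=P+Z$ with $P\in\mathcal P_2$ and $Z\in\mathfrak n\mathcal P_2$. Choose a real $c>0$ with $F\ge c(u-w)^2$ at all points. Then $P(s,1)\ge c(s-1)^2$ for real $s>0$. If $P(1,1)>0$, then $P\succeq\varepsilon(u^2+w^2)\succeq-Z$ for some $\varepsilon>0$, and we are done. Otherwise,

$$P(s,1)=\sigma(s-1)^2+O(|s-1|^3),\qquad\sigma\ge c.$$

*Step 1: reduction of the dimension.* Put $F_0=\pi F\in w^2\pi(\mathfrak n)$ and $F_1=\pi(\partial F)/w\in w\,\pi(\mathfrak n)$. Consider a point of $\bar A$. We may assume that it takes values in a Hahn field containing $R$.

For infinitesimal $\eta$ in that field, the map $t^\gamma\mapsto(1+\eta)^{\ell(\gamma)}t^\gamma$ is an elementary embedding of $R$ over $H$. It sends $a$ to $a+\eta\,\partial a+O(\eta^2a)$. We obtain a point of $A$ at which $u-w$ equals $\tau\equiv\eta w$ and $F$ equals $F_0+\tau F_1+(\sigma+o(1))\tau^2$, where $o(1)$ is infinitesimal. Hence

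$$F_0+\tau F_1+(\sigma-c/2)\tau^2\ge0.$$

The choice $\tau=-F_1/(2\sigma-c)$ is allowed, and gives $F_1^2\le(4\sigma-2c)F_0$. With $\sigma'=\sigma-c/4$, it follows that

$$F_0-F_1^2/(4\sigma')\approx F_0\approx D(x,y)\lesssim u^2\quad\text{in }\bar A.$$

The induction hypothesis over $L$ gives

$$F_0-\frac{F_1^2}{4\sigma'}=\sum_{i\ge1}\bar G_i^2+\sum_j\pi\Theta_j,\tag{12}$$

where every $\Theta_j$ is a term $w^2ab\,D_g(p,q)$ of $\mathcal C(w^2)$.

*Step 2: lifting the terms.* By (12), each $\bar G_i/w$ is infinitesimal at all points. By Proposition 6, $\bar G_i=w\,\pi(n_i)$ with $n_i\in\mathfrak n$. Write also $F_1=w\,\pi(n_0)$. The elements

$$G_i=wn_i-(u-w)\partial n_i\in\mathfrak n\mathcal P_1$$

satisfy $\pi G_i=w\,\pi(n_i)$ and $\pi\partial G_i=0$.

For a term $\Theta=w^2ab\,D_g(p,q)$ with $a>0$, we have $\partial\Theta=w^2abN$, where

$$N=\frac{\partial a}{a}D_g(p,q)+(\nabla g(p)-\nabla g(q))\,\partial p\in\mathfrak n.$$

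Put $\tilde\Theta=\Theta-w(u-w)abN\in\mathfrak n\mathcal P_2$. Then $\pi\tilde\Theta=\pi\Theta$ and $\pi\partial\tilde\Theta=0$. For real $\varepsilon>0$,

$$\tilde\Theta+\varepsilon(u-w)^2=\varepsilon(1-ab)(u-w)^2+\varepsilon ab\Bigl(u-w-\frac{wN}{2\varepsilon}\Bigr)^2+w^2ab\Bigl(D_g(p,q)-\frac{N^2}{4\varepsilon}\Bigr).$$

By (6), $N^2$ is a combination of elements $D_h(p,q)$, $h\in\mathcal G$, with coefficients in $\mathfrak n$. For large $C$ the germs $Cg\pm h$ have positive definite Hessians, so $\pm w^2D_h\preceq Cw^2D_g$. By (3), the last term above is $\succeq0$. Thus $\tilde\Theta+\varepsilon(u-w)^2\succeq0$ for every $\varepsilon>0$.

*Step 3: completing the square.* Proposition 13 in the appendix gives $Q\in\mathcal P_1$ and $\varepsilon>0$ such that $\pi Q=0$, $\pi\partial Q=w$ and $P\succeq\sigma'Q^2+2\varepsilon(u-w)^2$. Define

$$W=Z-QG_0-\frac{G_0^2}{4\sigma'}-\sum_{i\ge1}G_i^2-\sum_j\tilde\Theta_j\in\mathfrak n\mathcal P_2.$$

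By (12), $\pi W=0$. Also $\pi\partial W=wF_1-wF_1=0$. By Proposition 9, $W$ is small. Therefore

$$F\succeq\sigma'\Bigl(Q+\frac{G_0}{2\sigma'}\Bigr)^2+\sum_{i\ge1}G_i^2+\Bigl(\varepsilon(u-w)^2+\sum_j\tilde\Theta_j\Bigr)+\bigl(\varepsilon(u-w)^2+W\bigr)\succeq0.$$

This proves the Claim and Theorem 2. □

## 5. A complete sequence of cones

We return to real kernels and to the relation $\preceq$ of Sect. 2. Theorems 1 and 2, with $\mathcal G=\mathcal A$ and $f=\|\cdot\|^2$, have the following consequence. If a semialgebraic kernel $Z$ satisfies $|Z|\le\varepsilon\|\delta\|^2$ on the square of a polytope, then semidefinite cones give

$$\pm Z\preceq2\varepsilon\|\delta\|^2.\tag{13}$$

We use this to reduce the divided differences to a single function of one variable.

**Proposition 10.** *Let $k\ge r+3$ be even. With semidefinite cones and $\mathcal K_k$, the function $e_r$ is controlled at every point.*

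*Proof.* We use induction on $r$. At a point with two different coordinates, the recursion for divided differences and Proposition 3 apply. Since $e_r(x+s\mathbf 1)=e^se_r(x)$, only the origin remains.

Consider the chamber $x_0\le\dots\le x_r$. Put $d_0=x_0$, $d_i=x_i-x_{i-1}$ and $T(s)=\sum_{j<k}s^j/j!$. The rational function

$$\Phi(x,z)=\sum_{j=0}^r\frac{\prod_{i\le j}\bigl(T(d_i)+d_i^kz_i\bigr)}{\prod_{l\ne j}(x_j-x_l)}$$

equals $e_r(x)$ when $z_i=\varphi_k(d_i)$ for all $i$. Write $T(d_i)+d_i^kz_i=e^{d_i}(1+d_i^k\zeta_i)$, where $\zeta_i$ is analytic. Telescoping the products gives

$$\Phi=e_r+\sum_{i=0}^rd_i^k\eta_iS_i,\qquad S_i=\sum_{j\ge i}\frac{e^{x_j}}{\prod_{l\ne j}(x_j-x_l)},$$

with $\eta_i(x,z)$ analytic. Here $S_0=e_r$. For $i\ge1$, $S_i$ is the divided difference of $s\mapsto e^s/\prod_{l<i}(s-x_l)$ at $x_i,\dots,x_r$. By the Hermite–Genocchi formula, its derivatives of order $\nu$ are $O(d_i^{-r-\nu})$.

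Thus $\Phi$ extends to a semialgebraic $C^2$ function on the closed chamber. The derivatives of $\Phi-e_r$ of order at most two vanish at $x=0$.

Let $Q$ be the second-order Taylor polynomial of $e_r$ at $0$, and put $\Phi_0=\Phi-Q$. For every $\varepsilon>0$, (13) applies to $D_{\Phi_0}$ when $x$ is small and $z$ is bounded. Substitute $h(x)=(x,\varphi_k(d_0),\dots,\varphi_k(d_r))$ and use (4). By Propositions 3 and 4, the kernels $\|\delta h\|^2$ and $D_{h_i}$ are dominated. The coefficients of the $D_{h_i}$ vanish at the origin. Hence, for every $\varepsilon>0$,

$$\pm D_{e_r-Q}\preceq\varepsilon\|\delta\|^2\tag{14}$$

for pairs in the chamber near $0$.

The functions $\varepsilon\|x\|^2\pm(e_r-Q)$ are convex on a small cube around $0$. By Proposition 1 and symmetry, they are representable on its intersection with each chamber. By Proposition 2 they are representable on the cube. Proposition 1 now gives (14) for all pairs in the cube. □

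**Theorem 3.** *Let $f$ be convex on an open convex set containing a polytope $X$. Assume that $f$ is elementary, or more generally of class $\mathcal E$. For every sufficiently large even $k$, $f$ is representable on $X$ by semidefinite cones and copies of $\mathcal K_k$. If $f$ is of class $\mathcal A$, semidefinite cones suffice.*

*Proof.* By Proposition 5 and Theorem 2, $X$ is covered by finitely many boxes on each of which $D_f$ has a decomposition (9). By compactness, the germs of the finitely many $g_j$ involve only finitely many $e_r$. By Propositions 3 and 10, these germs are controlled for every large even $k$.

The proof of Theorem 1 shows that each $g_j$ is representable on its box. Thus $D_{g_j}\succeq0$, and (9) gives $D_f\succeq0$. Propositions 1 and 2 complete the proof. For the class $\mathcal A$, no $e_r$ occurs. □

## 6. Necessity of the new cones

A *power cone* is a set $\{(a,b,c):a,b\ge0,\ a^\gamma b^{1-\gamma}\ge|c|\}$ with real $0<\gamma<1$. We show that each use of the exponential in a representation forces a definite amount of curvature.

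Let $\mathcal H$ be the field of germs at $0^+$ of functions definable in the real exponential field. That structure is o-minimal [19]. Hence it has definable choice, $\mathcal H$ is an elementary extension of it, $\mathcal H$ is closed under differentiation, and every germ has a limit in $[-\infty,\infty]$.

Choose an $\mathbb R$-linear map $\Lambda:\mathcal H\to\mathbb R$ that takes the value $1$ on the identity germ and vanishes on every germ $c$ with $c'\to0$.

**Proposition 11.** *There is a derivation $\mathfrak d$ of $\mathcal H$ over $\mathbb R$ such that $\mathfrak d(e^c)=e^c(\mathfrak dc+\Lambda(c))$ for every $c\in\mathcal H$.*

*Proof.* In the module of Kähler differentials of $\mathcal H$ over $\mathbb R$, put $\omega(c)=e^{-c}d(e^c)-dc$. Both $\omega$ and $\Lambda$ are $\mathbb Q$-linear and vanish on constants. It suffices to show that $\omega(c_1),\dots,\omega(c_r)$ are independent over $\mathcal H$ whenever the $c_i$ are independent over $\mathbb Q$ modulo constants. This is the argument of Ax [1], which we recall.

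The operator $a\,db\mapsto a'\,db+a\,d(b')$ annihilates every $\omega(c)$. A shortest linear dependence can therefore be taken with real coefficients. It makes a nontrivial real combination of the forms $e^{-c_i}d(e^{c_i})$ exact. By [1, Lemma 4], if $\sum k_j\,dz_j/z_j$ is exact and the constants $k_j$ are independent over $\mathbb Q$, then every $z_j$ is algebraic over the constants. Hence a nontrivial integer combination of the $c_i$ is constant, a contradiction. □

Since $\Lambda$ is $\mathbb R$-linear, $\mathfrak d$ obeys the usual rule $\mathfrak d(a^\gamma)=\gamma a^{\gamma-1}\mathfrak da$ for $a>0$ and every real $\gamma$.

**Theorem 4.** *Let $f(x)=e^x-p(x)$ be convex on $[0,1]$, where $p$ is a polynomial, and suppose that $f''(x)=o(x^k)$ as $x\downarrow0$. Then $f$ is not representable on $[0,1]$ by convex semialgebraic cones, power cones and $\mathcal K_0,\dots,\mathcal K_k$.*

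*Proof.* Suppose that a representation exists, in variables $\zeta=(x,t,z)$. Collect its semialgebraic constraints into a convex set $S$. Write the others as $A_i(\zeta)\in C_i$, with $A_i$ affine and $C_i$ three-dimensional.

If the image of the feasible set misses the interior of $C_i$, it lies in a face of dimension at most two. That face is polyhedral, so we may move the constraint into $S$. By averaging, some point of $S$ then satisfies all remaining constraints strictly.

For $y\in(0,1)$, choose a feasible point $\zeta(y)=(y,f(y),z(y))$ and put $\alpha_i(y)=A_i(\zeta(y))$. Lagrange duality gives $\beta_i(y)\in C_i^*$ with $\beta_i(y)\alpha_i(y)=0$, such that $\zeta(y)$ minimizes

$$t-f'(y)x-\sum_i\beta_i(y)A_i(\zeta)\tag{15}$$

over $S$. Choose these functions definably, and regard their components as elements of $\mathcal H$.

For fixed small $y$, both (15) evaluated at $\zeta(x)$ and each function $x\mapsto\beta_i(y)\alpha_i(x)$ have a minimum at $x=y$. Taking second derivatives gives

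$$0\le\beta_i\alpha_i''\le f''.\tag{16}$$

Let $V$ be the Zariski closure of the germ $\zeta$ over $\mathbb R$. As a generic point, $\zeta$ is smooth on $V$, and $S$ contains a neighborhood of it in $V$. The vector $\mathfrak d\zeta$ is tangent to $V$, so the linear part of (15) annihilates it. Hence

$$e^y=\mathfrak df-f'\,\mathfrak dy=\sum_i\beta_i\,\mathfrak d\alpha_i.\tag{17}$$

We estimate the terms of this sum. If $\alpha_i$ is interior, then $\beta_i=0$. If it lies in a real polyhedral face, the tangency argument just used gives $\beta_i\,\mathfrak d\alpha_i=0$. On the remaining boundary of a power cone, $\beta_i$ is normal to the boundary, and the term vanishes by the rule for powers. In the only case left, $C_i=\mathcal K_j$ with $j\le k$, and

$$\alpha_i=a\,(1,c,\varphi_j(c)),\qquad\beta_i=b\,(c\varphi_j'(c)-\varphi_j(c),-\varphi_j'(c),1),$$

with $a>0$ and $b\ge0$. The term vanishes if $c=0$. Otherwise

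$$\beta_i\alpha_i''=ab\,\varphi_j''(c)(c')^2,\qquad\beta_i\,\mathfrak d\alpha_i=ab\,\Lambda(c)\,e^c/c^j.$$

If $\Lambda(c)\ne0$, then $|c'|$ is bounded away from zero, and so is $|c|/y$. The integral formula for $\varphi_j$ gives $e^s\le C(1+|s|)^j\varphi_j''(s)$ for all real $s$. Together with (16), this yields

$$|\beta_i\,\mathfrak d\alpha_i|\le Cy^{-j}\beta_i\alpha_i''\le Cy^{-k}f''(y).$$

Thus the right-hand side of (17) tends to $0$, while the left-hand side tends to $1$. □

For even $m>k+2$, the function $e^x-\sum_{j<m}x^j/j!$ satisfies the hypothesis. It is convex on the whole line, since its second derivative is $x^{m-2}\varphi_{m-2}(x)$. Up to an affine term, the case $m=4$, $k=0$ is the example in the abstract.

## 7. Applications and conclusions

Let $K^i=\{x\in X^i:G^i(x)\le0\}$, $i=1,\dots,p$, where $X^i$ is a polytope and the components of $G^i$ are convex and elementary near it. Theorem 3 represents all the $K^i$ with semidefinite cones and one common $\mathcal K_k$. Include the inequalities of $X^i$ in the representation, and let $C^i$ be its homogenization. The construction of [6] becomes

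$$\operatorname{conv}\bigcup_{i=1}^pK^i=\Bigl\{\sum_{i=1}^px^i:(\lambda_i,x^i)\in C^i,\ \sum_{i=1}^p\lambda_i=1\Bigr\}.\tag{18}$$

Requiring $\lambda$ to be binary gives the union itself. No constraint qualification is needed. Empty sets $K^i$ are harmless, because they force $\lambda_i=0$ and then $x^i=0$.

The only nonalgebraic perspective in (18) is that of $\varphi_k$. Its closure at $\lambda=0$ is explicit: the corresponding face of $\mathcal K_k$ is given by $s\le0$, $t\ge0$. If every nonlinear component of the $G^i$ has a positive definite Hessian on $X^i$, Theorem 1 gives (18) with second-order and exponential cones only.

A different finite choice of elementary functions cannot replace the sequence $\mathcal K_k$. Take finitely many functions as in Theorem 3, and add their homogenized epigraphs to the semialgebraic, power and exponential cones. Theorem 3 expresses all the added cones through semidefinite cones and one $\mathcal K_k$. Theorem 4 then gives an elementary convex function of one variable that the enlarged list cannot represent on $[0,1]$.

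Three questions remain open here. The proofs use compactness and give no bound on the size of (18). They do not cover unbounded domains or formulas that are singular on the boundary. Finally, between the sufficient condition of Theorem 1 and the obstruction of Theorem 4, we do not know an exact criterion for the exponential cone to suffice.

## Appendix. Hahn fields and auxiliary results

For every $g\in\mathcal G$ there are $g_i\in\mathcal G$ such that

$$g(x)-g(y)=\sum_ig_i(x,y)(x_i-y_i).\tag{19}$$

This holds for polynomials. It holds for $e_r$ because its difference quotients are values of $e_{r+1}$. It passes to compositions by substitution, and to an implicit function $h$ by solving (19) for $h(x)-h(y)$. In particular, $\mathcal G$ is closed under differentiation and under division by a coordinate when the quotient is analytic.

We use the following published results.

1. Our structure is a reduct of $\mathbb R_{\rm an}$ and hence o-minimal [7,8]. It has definable choice. The type of an element over a model is determined by its cut. Definable closures are elementary submodels, and dimension over a model is additive.
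2. For a divisible ordered group $\Gamma$, the *Hahn field* $\mathbb R((t^\Gamma))$ consists of the series with well-ordered support. With analytic germs evaluated by their Taylor series, it is an elementary extension of $\mathbb R_{\rm an}$. Embeddings that respect this structure are elementary [8]. This applies to the substitutions of monomials used in Sect. 4, since they preserve summable families.
3. Suppose that a class of analytic germs contains the polynomials and is closed under composition, implicit functions, differentiation and division by a coordinate. Then every function definable from its restrictions to compact boxes is piecewise a composition of those restrictions, field operations and roots [14,15].
4. Given finitely many analytic germs at $0$ and an infinitesimal tuple $s$ in a Hahn field, one can write $s=\sigma(\tilde s)$ with $\sigma$ analytic and $\tilde s$ infinitesimal, so that each germ becomes zero or a monomial times a unit. The monomials can be made totally ordered by divisibility. This is [4, Theorem 4.4 and Lemma 4.7], transferred by fact 2.

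Every model containing a Hahn field embeds over it in a larger Hahn field. Indeed, by spherical completeness each new cut is realized by an element $c\pm t^\gamma$ after enlarging the value group, and one continues by transfinite induction. A positive element $u$ whose valuation is new can be sent to $t^{v(u)}$.

The next result is a version of the preparation theorem of Lion and Rolin [12] for our classes.

**Proposition 12.** *Let $H\subseteq R$ be Hahn fields and let $u\in R$ be a monomial with $v(u)\notin\Gamma_H$. Put $\mathcal M=\{\kappa u^\gamma:\kappa\in H,\ \gamma\in\mathbb Q\}$, and let $L$ be the definable closure of $H\cup\{u\}$. Let $\mathcal R$ be the ring of values $g(p)$, where $g\in\mathcal G$ and $p$ is a tuple of infinitesimals in $\mathcal M$. Then every nonzero element of $L$ is an element of $\mathcal M$ times a unit of $\mathcal R$, and $\mathcal R$ is the ring of bounded elements of $L$.*

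*Proof.* It suffices to factor every nonzero $a\in\mathcal R$ in this way. The products of elements of $\mathcal M$ and $\mathcal R$ then form a field whose bounded elements are $\mathcal R$. This field is closed under roots and restricted $\mathcal G$-functions, so it equals $L$ by fact 3.

Call a germ $g(s,Y_1,Y_2)$ *admissible* if it equals $G(\tau(s),Y_1,Y_2)$ with $G\in\mathcal G$ and $\tau$ analytic. By (19), admissible germs are closed under $g\mapsto(g-g|_{z=0})/z$ for each variable $z$.

Finitely many infinitesimals in $\mathcal M$ are bounded $H$-multiples of nonnegative powers of two infinitesimals $Y_1=\kappa_1u^{1/N}$ and $Y_2=\kappa_2u^{-1/N}$. Thus $a=g(s,Y_1,Y_2)$, with $g$ admissible and $s$ an infinitesimal tuple from $H$. We may assume that $Y_1Y_2=\epsilon(s)$ for an analytic germ $\epsilon$. If one of the $Y_i$ is not needed, we omit it and put $\epsilon=0$.

Replacing $Y_1Y_2$ by $\epsilon$ in the Taylor series gives

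$$a=\sum_{j\ge0}a_j(s)Y_1^j+\sum_{j>0}a_{-j}(s)Y_2^j,\tag{20}$$

with analytic coefficients. The terms are supported on different cosets of $\Gamma_H$. By Noetherianity and fact 4, we may assume that the ideal of the $a_j$ is generated by a monomial. After rescaling $Y_2$, we may also assume that $\epsilon$ is zero or a monomial.

Suppose that $s_1$ divides every $a_j$. Write $g=s_1g_1+g_0$ with $g_0=g|_{s_1=0}$. If $\epsilon$ does not depend on $s_1$, all coefficients of $g_0$ in (20) vanish, and we discard $g_0$. Otherwise $s_1$ divides $\epsilon$. Then $g_0$ vanishes when $Y_1=0$ and when $Y_2=0$, so $g_0=Y_1Y_2g_2$, and we replace it by $\epsilon g_2$. In both cases we can divide by $s_1$ and keep an admissible germ. After finitely many such divisions, some coefficient is a unit. By symmetry, let it be $a_j$ with $j\ge0$. Then $|Y_1|^j\lesssim|a|$.

If $Y_2$ is absent, write $a=\sum_{i\le j}a_i(s)Y_1^i+Y_1^{j+1}\tilde g$ with $\tilde g$ admissible. Dividing by the largest term of the sum gives a unit of $\mathcal R$. This settles the case of one variable.

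In general, write $a=b+Y_1^{j+1}\tilde g$ with $b=\sum_{i\le j}Y_1^ig_i(s,Y_2)$. The element $Y_2^jb$ is an admissible function of $s$ and $Y_2$ alone. By the case already treated, $b$ is some $\nu\in\mathcal M$ times a unit. Since $|Y_1|^j\lesssim|\nu|$, the quotient $a/\nu$ is also a unit. □

**Proposition 13.** *Let $P(s)$ be a real combination of powers $s^\alpha$, $\alpha\in\mathbb Q\cap[0,2]$. Suppose that $P(s)\ge c(s-1)^2$ for $s>0$, with $c>0$, and that $P(s)=\sigma(s-1)^2+O(|s-1|^3)$. For $0<\sigma'<\sigma$, there are $\varepsilon>0$ and a real combination $Q$ of powers $s^\alpha$, $\alpha\in\mathbb Q\cap[0,1]$, such that*

$$Q(1)=0,\qquad Q'(1)=1,\qquad P\ge\sigma'Q^2+2\varepsilon(s-1)^2.$$

*Proof.* We show that the functions $k_\alpha(s)=(s^\alpha-1)/(s-1)$, $\alpha\in\mathbb Q\cap(0,1]$, span a dense subspace of $C[0,\infty]$. Let a finite signed measure $\nu$ annihilate them. By dominated convergence it annihilates $k_\alpha$ for every real $\alpha\in(0,1]$. The limits $\alpha\to0$ and $\alpha\to1$ show that it has no mass at $0$ or $\infty$. Differentiation gives

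$$\int s^\alpha\frac{\log s}{s-1}\,d\nu=0$$

for $0<\alpha<1$, and hence for $0<\operatorname{Re}\alpha<1$. Uniqueness of the Mellin transform gives $\nu=0$.

The function $\rho=P/(s-1)^2$ is continuous on $[0,\infty]$, with $\rho\ge c$ and $\rho(1)=\sigma$. Approximate $(\rho/\sigma)^{1/2}$ uniformly by an element $k$ of the span with $k(1)=1$. For a close enough approximation, $\rho-\sigma'k^2$ has a positive minimum. Take $Q=(s-1)k$. □
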